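\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{Capacity Regions for Relay Broadcast Networks of Orthogonal Links with Non-causal Side Information at the Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-source networks of orthogonal links with independent random states, when side information on all the states is known non-causally at the source only. The directed graph is arbitrary. If every link between two non-source nodes is a discrete memoryless channel whose input is masked by a uniform additive state, we determine the capacity region for any collection of common and private messages. It is the region of a flow that leaks on each link, according to a single-letter concave gain, and that cannot be copied at a node. For private messages, the result extends to networks that also contain deterministic links and links whose receiver knows the state. For Gaussian links with additive Gaussian interference, we determine the private-message region of a given graph to within a gap that vanishes as the signal and interference powers grow. The same holds with common messages if every link between non-source nodes suffers interference that also grows relative to the signal. In both Gaussian settings, the strong-interference region is determined to within a factor $11$ in power, whatever the size of the network. A line of $L$ hops with signal-to-noise ratio $P$ has strong-interference capacity $\frac12\log(P/L)+o(1)$ as $P/L\to\infty$, so the loss due to uninformed relays is unbounded.
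\end{abstract}

\section{Introduction}\label{sec:intro}
In a relay broadcast network, one source has common and private messages for several nodes, and any of these nodes may relay for the others. Suppose that the links are disturbed by random states, such as interference, and that side information (SI) on these states is available non-causally at the source alone. On a single link this is the problem of Gel'fand and Pinsker \cite{GP}. Gaussian interference then costs nothing \cite{Costa}, and this remains true for the degraded relay channel if the relay is also informed \cite{KSS}.

Zaidi and Vandendorpe \cite{ZV} considered the three-node partially cooperative relay broadcast channel (PC-RBC) with an uninformed relay. Their scheme removes only part of the effect of the interference, and their outer bound is the interference-free region. They also pointed to larger networks in which only some nodes are informed. The underlying question is how much a distant source can do on behalf of relays that do not know the state. We answer it for networks of orthogonal links with any topology, exactly for several classes of discrete links and asymptotically for Gaussian links.

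The earlier results that we know concern few relays or restricted interference. Zaidi et al.\ \cite{ZSPV} let the source describe to the relay the input that it should send, and found the capacity in special cases. Li, Simeone and Yener \cite{LSY} used the same idea on a diamond channel, and found its capacity when the destination knows the state. Song and Devroye \cite{SD} came within half a bit of the interference-free capacity on two hops. Sonee and Hodtani \cite{SH} solved classes of orthogonal networks in which interference affects only the destination or only the links leaving the source.

For discrete memoryless links (Section~\ref{sec:dm}), we show that a uniform additive state on the links between relays changes the nature of the capacity region. Without states, a noisy link can be replaced by a bit pipe \cite{KEM}, and a multicast achieves the minimum cut because nodes can copy and code \cite{ACLY}. With such states, a link that is fed $a$ bits delivers only $\Gamma(a)$ bits, for an explicit concave function $\Gamma$, and a message wanted by two nodes must be carried twice. The capacity region is a flow region with concave gains in the sense of \cite{Truemper}. For Gaussian links (Section~\ref{sec:awgn}), the same description is asymptotically exact, with the gain of an amplify-and-forward relay.

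The coding scheme combines known ideas: the input description of \cite{ZSPV,LSY} on each link, and backward precoding at the source as in distributed decode-forward \cite{LKK}. The main contribution is the converse. It treats a whole chain of nested cuts at once and charges every cut for the losses on the links behind it. Our proofs need orthogonal links and states that are independent across links. The capacity region of the non-orthogonal channel of \cite{ZV}, in which one state reaches both receivers, is not determined here.

Section~\ref{sec:num} contains numerical examples and Section~\ref{sec:conc} concludes. The lemmas are proved in Section~\ref{sec:proofs}. Logarithms are to base $2$, and $C(x)=\frac12\log(1+x)$.

\section{Discrete Memoryless Networks with Informed Source Only}\label{sec:dm}
The nodes are $0,1,\dots,N$, and node $0$ is the source. Each link $e$ of a finite set $E$ goes from its tail $t(e)$ to its head $h(e)\ne t(e)$. Cycles and parallel links are allowed. We call $e$ a \emph{source link} if $t(e)=0$, and a \emph{relay link} if neither endpoint is $0$.

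Link $e$ has finite alphabets, an i.i.d.\ state $S_{e,i}\sim p_e(s)$ and a memoryless law $p_e(y|x,s)$. The state sequences are independent, and the links act independently given their inputs and states. The input $X_{e,i}$ is a function of the outputs that $t(e)$ has received before time $i$. The inputs of the source may also depend on the messages and on all the state sequences.

The source has independent uniform messages $W_1,\dots,W_K$ of rates $R=(R_1,\dots,R_K)$, independent of the states. Each message must be decoded by a prescribed nonempty set of nodes. The messages are \emph{private} if each of these sets is a single node. We write $r_v$ for the total rate of the messages wanted by node $v$, and $r=(r_1,\dots,r_N)$. The capacity region $\mc C$ is the closure of the set of $R$ achievable with vanishing average error probability.

\begin{definition}\label{def:flow}
A \emph{gain} is a bounded, concave, nondecreasing function $\gamma$ on $[0,\infty)$ with $0\le\gamma(a)\le a$. Let a gain $\gamma_e$ be given for each relay link. On a source link put $\gamma_e(a)=\min\{a,C_e\}$, where $C_e=\max\,[I(U;Y)-I(U;S)]$ is its Gel'fand--Pinsker capacity. On a link into the source put $\gamma_e=0$. Let $\mc K(\gamma)$ be the set of $x\in\mathbb R^N$ for which there are numbers $a_e\ge0$ with
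\begin{equation}\label{eq:flow}
x_v+\sum_{e:\,t(e)=v}a_e\;\le\;\sum_{e:\,h(e)=v}\gamma_e(a_e),\qquad v=1,\dots,N.
\end{equation}
The \emph{flow region} is $\mc R(\gamma)=\{R\ge0:\ r\in\mc K(\gamma)\}$.
\end{definition}

The set $\mc K(\gamma)$ is convex, and it is preserved by decreasing coordinates. It is closed, because we may take $a_e=C_e$ on source links and (\ref{eq:flow}) bounds the other $a_e$.

Every gain is $1$-Lipschitz. Hence (\ref{eq:flow}) is preserved when all the $a_e$ on a directed cycle are decreased by their minimum. We may therefore assume that the links with $a_e>0$ form an acyclic graph and that none of them enters the source.

\subsection{Inner bound on capacity region}
A \emph{remote code} for link $e$ has three parts. An encoder at the source maps a message $m$ and the sequence $S_e^n$ to an index $j$. The tail, once it is told $j$, sends a codeword $x^n(j)$. The head estimates $m$ from $Y_e^n$.

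A pair $(a,b)$ is \emph{feasible} if, for every $\delta>0$ and all large $n$, there is a remote code with at most $2^{n(a+\delta)}$ indices, at least $2^{n(b-\delta)}$ messages, and error probability at most $\delta$ for each message. Leaving the link idle part of the time shows that $\kappa(a,b)$ is then feasible for $0\le\kappa\le1$. In particular,
\begin{equation}\label{eq:down}
(b+\ell,b)\text{ feasible},\ \ell\ge0,\ 0\le b'\le b\quad\Longrightarrow\quad(b'+\ell,b')\text{ feasible}.
\end{equation}

\begin{lemma}\label{lem:inner}
(i) For any $p(u,x|s)$, each of the pairs
\begin{equation}\label{eq:pairs}
\big(I(X;U,S),\ I(U;Y)-I(U;S)\big),\qquad\big(I(X;Y),\ I(X;Y)-I(X;S)\big)
\end{equation}
is feasible if its second entry is nonnegative.

(ii) If $(a,\gamma_e(a))$ is feasible for every relay link $e$ and every $a\ge0$, then $\mc R(\gamma)\subseteq\mc C$.
\end{lemma}

Part (i) is essentially contained in \cite{ZSPV,LSY}.

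\subsection{Outer bound on capacity region}
A link \emph{enters} a set $B\subseteq\{1,\dots,N\}$ if its head is in $B$ and its tail is not. It is \emph{inside} $B$ if both endpoints are in $B$. An ordering $v_1,\dots,v_N$ of the non-source nodes defines the chain $B_k=\{v_1,\dots,v_k\}$. The next lemma holds for arbitrary links. Its point is that one auxiliary variable per link serves every cut in the chain.

\begin{lemma}\label{lem:cuts}
Let $\sigma=0$ if the messages are private and $\sigma=1$ otherwise. Consider a sequence of codes with rates $R$ and vanishing error probability. There are $\epsilon_n\to0$ such that, for each $n$ and each ordering, every link $e$ has random variables $(U,X,S,Y)$ with law $p_e(s)p(u,x|s)p_e(y|x,s)$ for which
\begin{equation}\label{eq:cuts}
\sum_{v\in B_k}r_v-\epsilon_n\;\le\sum_{e\text{ enters }B_k}\beta_e\;-\sum_{e\text{ inside }B_k}\lambda_e,\qquad k=1,\dots,N,
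\end{equation}
where
\begin{align}
\beta_e&=I(U;Y)-I(U;S),\nonumber\\
\lambda_e&=I(U,X;S)-I(U;Y|X)-\sigma I(X;Y)\label{eq:lam1}\\
&=I(X;S)+I(U;S|X,Y)-\sigma I(X;Y).\label{eq:lam2}
\end{align}
\end{lemma}

The auxiliary variables depend on the ordering. The following lemma shows that a single flow can nevertheless be extracted.

\begin{lemma}\label{lem:dual}
Let $x\in\mathbb R^N$. Suppose that for every ordering there are numbers $b_e,\ell_e\ge0$ with $b_e\le\gamma_e(b_e+\ell_e)$ and
\[
\sum_{v\in B_k}x_v\;\le\sum_{e\text{ enters }B_k}b_e\;-\sum_{e\text{ inside }B_k}\ell_e,\qquad k=1,\dots,N.
\]
Then $x\in\mc K(\gamma)$.
\end{lemma}

\subsection{Capacity region}
A link is \emph{masked} if its input alphabet is a finite Abelian group $\mc G$, its state is uniform on $\mc G$, and $Y$ is the output of an arbitrary channel $p(y|v)$ with input $V=X+S$. For such a link let
\begin{equation}\label{eq:Gmask}
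\Gamma(a)=\max\big\{I(U;Y):\ \log|\mc G|-H(V|U)\le a\big\},
\end{equation}
where the maximum is over $p(u,v)p(y|v)$. By the support lemma, $|\mc U|\le|\mc G|+1$ suffices. This is a version of the conditional entropy bound of \cite{WW}. It is concave, since a time-sharing variable can be included in $U$. Also $I(U;Y)\le I(U;V)\le a$, so $\Gamma$ is a gain.

A link is \emph{deterministic} if $Y$ is a function of $(X,S)$. It is \emph{receiver-informed} if $S$ is a function of $Y$, which includes links without state. For these two kinds let
\begin{equation}\label{eq:Gdet}
\Gamma(a)=\max_{p(x|s)}\min\big\{I(X;Y|S),\ a-I(X;S)\big\}.
\end{equation}
This is a gain, because $I(X;Y|S)$ is concave and $I(X;S)$ is convex in $p(x|s)$.

\begin{theorem}\label{thm:dm}
The capacity region is $\mc C=\mc R(\Gamma)$ in each of the following cases.

(a) Every relay link is masked, and the messages are arbitrary.

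(b) Every relay link is masked, deterministic or receiver-informed, and the messages are private.

The graph, and the links that leave or enter the source, are arbitrary in both cases.
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} By Lemma~\ref{lem:inner}(ii), it suffices to show that $(a,\Gamma(a))$ is feasible on each relay link.

On a masked link, take $(U,V)$ optimal in (\ref{eq:Gmask}), take $X$ uniform and independent of $(U,V)$, and put $S=V-X$. Then $S$ is uniform and independent of $(U,V)$. Hence $I(U;S)=0$ and $I(X;U,S)=\log|\mc G|-H(V|U)\le a$, and the first pair in (\ref{eq:pairs}) gives the claim.

On a deterministic link use the first pair with $U=Y$, and on a receiver-informed link use the second pair. Both equal $\big(I(X;Y|S)+I(X;S),\,I(X;Y|S)\big)$, and (\ref{eq:down}) gives the claim.

\emph{Converse.} Fix an ordering and take the variables of Lemma~\ref{lem:cuts}. We choose $b_e,\ell_e\ge0$ with $b_e\le\Gamma_e(b_e+\ell_e)$, such that $b_e\ge\beta_e$ on source and relay links and $\ell_e\le\lambda_e$ on relay links. On source links take $b_e=C_e$ and $\ell_e=0$. On links into the source take both to be $0$.

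On a masked link put $U'=(U,X)$, so that $U'-V-Y$ is a Markov chain. Let
\[
a_e=I(U';S)=\log|\mc G|-H(V|U'),\qquad b_e=I(U';Y),\qquad \ell_e=a_e-b_e .
\]
Then $b_e\le\Gamma_e(a_e)\le a_e$ and $b_e\ge\beta_e$. By (\ref{eq:lam1}), $\lambda_e=\ell_e+(1-\sigma)I(X;Y)\ge\ell_e$.

The other two kinds of link occur only when $\sigma=0$. For them take $b_e=I(X;Y|S)$ and $\ell_e=I(X;S)$. Then $\beta_e\le I(U;Y|S)\le b_e$, and $\lambda_e\ge\ell_e$ by (\ref{eq:lam2}).

Lemma~\ref{lem:dual} now gives $(r_v-\epsilon_n)_v\in\mc K(\Gamma)$. This set is closed, so $r\in\mc K(\Gamma)$.
\end{IEEEproof}

The loss has a simple explanation. A relay behind which the state is uniform cannot convey anything by itself. The source must steer $X^n+S^n$ into a decoding set by choosing among the relay's $2^{na}$ codewords. With so few codewords it can only aim approximately, and the aiming error adds to the channel noise.

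\emph{Remark 1:} In case (a) the region depends on the messages only through $r$. A common message therefore costs exactly as much as separate messages of the same rate, and coding across paths gains nothing. This is so even if the masked links are noiseless, and even if a relay has already decoded the message for itself. A one-hop effect of this kind was found by Khisti et al.\ \cite{KELW}.

\emph{Remark 2:} By convex separation, $R\in\mc R(\Gamma)$ if and only if
\[
\sum_v\pi_vr_v\le\sum_e\sup_{a\ge0}\big[\pi_{h(e)}\Gamma_e(a)-\pi_{t(e)}a\big]
\]
for all prices $\pi_v\ge0$ with $\pi_0=0$. Prices in $\{0,1\}$ give cut-set bounds. These do not suffice in general.

\emph{Remark 3:} For a masked erasure link with erasure probability $\varepsilon$, $\Gamma(a)=(1-\varepsilon)\min\{a,\log|\mc G|\}$, and (\ref{eq:flow}) is the classical linear generalized flow problem. For $Y=X\oplus S\oplus Z$ with $Z\sim\mathrm{Bern}(q)$, Mrs.\ Gerber's lemma \cite{WZ} gives
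\[
\Gamma(a)=1-H_b\big(q*H_b^{-1}(1-a)\big),\qquad 0\le a\le1,
\]
where $H_b$ is the binary entropy and $*$ is binary convolution. A line of $L$ such links thus has capacity $1-H_b(q_1*\dots*q_L)$. This rate is already achieved when the relays forward each symbol and the source subtracts the sum of the states. No processing at the relays can improve on it.

\section{AWGN Networks with Informed Source Only}\label{sec:awgn}
We now let every link be
\begin{equation}\label{eq:awgn}
Y_e=X_e+S_e+Z_e,\qquad S_e\sim\mc N(0,Q_e),\quad Z_e\sim\mc N(0,1),
\end{equation}
with independent states and noises. The inputs must satisfy $\sum_iX_{e,i}^2\le nP_e$ with probability one, where $P_e>0$. On source links $C_e=C(P_e)$ \cite{Costa}.

We also allow some relays to be informed locally, that is, to know non-causally the states of some of their own links. A relay link is \emph{clean} if $Q_e=0$ or if one of its endpoints knows its state. Otherwise it is \emph{dirty}.

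\begin{definition}\label{def:gauss}
On a clean link let $\gamma_e(a)=\bar\gamma_e(a)=\min\{a,C(P_e)\}$. On a dirty link with parameters $P$ and $Q$, define $\gamma$ and $\bar\gamma$ by
\begin{align}
1-2^{-2\gamma(a)}&=\frac{P}{1+P}\big(1-2^{-2a}\big),\label{eq:gin}\\
2^{-2\bar\gamma(a)}&=2^{-2a}+\frac{(1-2^{-a})^2}{P}\qquad\text{for }a\le\log(1+P),\label{eq:gout}
\end{align}
with $\bar\gamma(a)=C(P)$ for larger $a$. Let also
\[
\delta_e=C\Big(\frac1{\sqrt{1+P}}\Big),\qquad
\eta_e=\begin{cases}C(1/Q)&\text{for private messages},\\[1mm]
\frac12\log\dfrac{(\sqrt P+\sqrt Q)^2+1}{Q}&\text{otherwise},\end{cases}
\]
and $\Delta=\sum_{e\text{ dirty}}(\delta_e+\eta_e)$.
\end{definition}

\begin{theorem}\label{thm:gauss}
Assume that the messages are private, or that every relay link is dirty.

(a) $\mc R(\gamma)\subseteq\mc C$, whatever the interference powers.

(b) If $R\in\mc C$, then the vector with entries $\max\{R_k-\Delta,0\}$ belongs to $\mc R(\gamma)$.

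(c) Let $\mc C_\infty(P)$ be the intersection of $\mc C$ over all values $Q_e>0$ on the dirty links. Then
\[
\mc C_\infty(P)\subseteq\mc R(\bar\gamma)\subseteq\mc C_\infty(11P),
\]
where $11P$ means that the power on each dirty link is multiplied by $11$.
\end{theorem}

For a given graph and private messages, $\Delta\to0$ when $P_e\to\infty$ and $Q_e\to\infty$ on the dirty links, at any relative speed. With common messages we need in addition $Q_e/P_e\to\infty$.

\begin{IEEEproof}
\emph{Step 1: achievability.} Lemma~\ref{lem:inner} extends to (\ref{eq:awgn}) by the usual discretization argument \cite{EGK}, with codewords drawn at slightly reduced power and discarded if they violate the constraint. Source links and clean links carry their messages directly, by dirty paper coding or by subtracting the state at the head.

On a dirty link let $P'=P(1-2^{-2a})$. Take $X'\sim\mc N(0,P')$, $D\sim\mc N(0,P-P')$ and $S$ independent, and put
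\[
X=X'+D,\qquad U=X'+\frac{P'}{1+P}\,S .
\]
Then $I(X;U,S)=I(X;X')=a$. Costa's computation with noise $D+Z$ gives
\[
I(U;Y)-I(U;S)=C\Big(\frac{P'}{1+P-P'}\Big)=\frac12\log\frac{1+P}{1+P2^{-2a}}=\gamma(a),
\]
which is the single-relay rate of \cite{ZSPV,LSY}. The last expression shows that $\gamma$ is a gain, and (a) follows. In terms of the loss $\ell=a-\gamma(a)$, the feasible pairs just found are
\begin{equation}\label{eq:lossform}
(b+\ell,\,b)\quad\text{with}\quad b=C\big(P(1-2^{-2\ell})\big),\qquad\ell\ge0 .
\end{equation}

\emph{Step 2: an inequality for one dirty link.} Take the variables of Lemma~\ref{lem:cuts}. As shown in its proof, the lemma applies to (\ref{eq:awgn}), with $\mathbb EX^2\le P$, with $Z$ independent of $(U,X,S)$, and with all the differential entropies below finite. Put $V=X+S$ and
\[
\mu=h(Y|U)-h(V|U)=I(Z;Y,U).
\]
Since $h(S|U,X)=h(V|U,X)$, we can write (\ref{eq:lam1}) as
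\[
\lambda_e=I(Z;Y,U,X)-\big[h(Y|X)+\sigma I(X;Y)-h(S)\big].
\]
For $\sigma=0$ the bracket is at most $h(S+Z)-h(S)$. For $\sigma=1$ it equals $h(Y)-h(S)$, and $\mathbb EY^2\le(\sqrt P+\sqrt Q)^2+1$. In both cases
\begin{equation}\label{eq:lammu}
\lambda_e\ge\mu-\eta_e .
\end{equation}

Next let $Y'=Y+\sqrt t\,Z'$, where $t\ge0$ and $Z'$ is an independent standard Gaussian. Since $h(Y')\ge h(Y)$,
\[
\beta_e\le\big[I(U;Y')-I(U;S)\big]+\big[h(Y'|U)-h(Y|U)\big].
\]
The first bracket is at most $I(X;Y'|S)\le C(P/(1+t))$.

For the second bracket we use Costa's theorem \cite{Costa85}: if $V$ has a density and finite variance, and $Z$ is an independent standard Gaussian, then $f(s)=2^{2h(V+\sqrt sZ)}$ is concave on $s\ge0$. Apply it given $U=u$. It yields
\[
\frac{f(1+t)}{f(1)}\le1+t\Big(1-\frac{f(0)}{f(1)}\Big).
\]
The function $y\mapsto C(t(1-2^{-2y}))$ is concave, so by Jensen's inequality the second bracket is at most $C(t(1-2^{-2\mu}))$. Therefore
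\begin{equation}\label{eq:G}
\beta_e\le G(\mu):=\inf_{t\ge0}\Big[C\Big(\frac P{1+t}\Big)+C\big(t(1-2^{-2\mu})\big)\Big].
\end{equation}
The function $G$ is concave and nondecreasing. For $0<\mu\le C(P)$ the infimum is attained at $(1+t)^2=P/(2^{2\mu}-1)$, and for larger $\mu$ it is attained at $t=0$. Hence
\begin{equation}\label{eq:Gexp}
G(\mu)=\log\Big(2^{-\mu}+\sqrt{P(1-2^{-2\mu})}\Big)\quad\text{for }0\le\mu\le C(P),
\end{equation}
and $G(\mu)=C(P)$ beyond. Eliminating $\mu$ from $b=G(\mu)$ and $a=b+\mu$ gives $b=\bar\gamma(a)$. So the graph of $\bar\gamma$ is the upper boundary of the convex set $\{(a,b):0\le b\le a,\ b\le G(a-b)\}$, and $\bar\gamma$ is a gain.

\emph{Step 3: the outer bound.} First fix the state sequences of the clean links at a realization for which the error probability does not exceed its average. The heads can subtract these fixed sequences, so we may assume $Q_e=0$ on clean links. Clean links occur only when $\sigma=0$, and then $\lambda_e=0$.

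Take $(b_e,\ell_e)=(C(P_e),0)$ on source links and clean links, and $(b_e,\ell_e)=(G(\mu),\mu)$ on dirty links. By (\ref{eq:cuts}), (\ref{eq:lammu}), (\ref{eq:G}) and Lemma~\ref{lem:dual}, after letting $n\to\infty$,
\begin{equation}\label{eq:outer}
\Big(r_v-\sum_{e\text{ dirty}:\ t(e)=v}\eta_e\Big)_v\in\mc K(\bar\gamma).
\end{equation}
Letting all $Q_e\to\infty$ proves the first inclusion in (c).

\emph{Step 4: proof of (b).} On a dirty link put $k=1+P$ and $u=2^{-a}$. For $a\le\log k$,
\[
2^{2(\bar\gamma(a)-\gamma(a))}=\frac Pk\cdot\frac{1+Pu^2}{1+ku^2-2u}\le\frac{1-1/k}{1-1/\sqrt k}=1+\frac1{\sqrt k},
\]
where we used $2u\le(1+ku^2)/\sqrt k$. For larger $a$, $\bar\gamma$ is constant and $\gamma$ increases. Thus $\bar\gamma_e\le\gamma_e+\delta_e$, and (\ref{eq:outer}) gives $r-d\in\mc K(\gamma)$ for some $d\ge0$ with $\sum_vd_v\le\Delta$.

Take an acyclic flow for $r-d$ and visit the nodes in topological order. At node $v$, decrease $r_v$ and the outgoing $a_e$, keeping them nonnegative, just enough to make (\ref{eq:flow}) hold with $x_v=r_v$. The total decrease at $v$ is at most $d_v$ plus the decrease already suffered by its inflow. Gains are $1$-Lipschitz, so the inflows together decrease by no more than the $a_e$ do. Summing over $v$ shows that the $r_v$ decrease by at most $\Delta$ in total. Hence $(\max\{r_v-\Delta,0\})_v\in\mc K(\gamma)$. The rates $\max\{R_k-\Delta,0\}$ place at most this demand on each node, which proves (b).

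\emph{Step 5: the second inclusion in (c).} We use nats in this step. By Lemma~\ref{lem:inner}(ii) and (\ref{eq:down}), it suffices to find, for each $0<\mu\le C(P)$, a pair $(b+\mu,b)$ with $b\ge G(\mu)$ that is feasible with power $11P$. Put $z=P(1-e^{-2\mu})$, so that $G(\mu)\le\ln(1+\sqrt z)$ by (\ref{eq:Gexp}). Use the link for a fraction $\tau$ of the time, with power $11P/\tau$. By (\ref{eq:lossform}) we obtain
\[
b=\frac\tau2\ln\Big(1+\frac{11P}\tau\big(1-e^{-2\mu/\tau}\big)\Big).
\]
If $z\ge1$, take $\tau=1$ and note that $1+11z\ge(1+\sqrt z)^2$.

If $z<1$, take $\tau=\sqrt z$. From $P\ge e^{2\mu}-1$ we get $z\ge4\sinh^2\mu$, so $2\mu/\tau\le1$. Then
\[
1-e^{-2\mu/\tau}\ge(1-e^{-1})\frac{2\mu}\tau\ge(1-e^{-1})\frac z{P\tau}.
\]
It follows that $b\ge\frac{\sqrt z}2\ln\big(1+11(1-e^{-1})\big)\ge\sqrt z\ge G(\mu)$.
\end{IEEEproof}

\begin{corollary}\label{cor:line}
Consider one message sent over a line of $L$ links, each of power $P$, with all relay links dirty. Its strong-interference capacity $C_\infty$ satisfies
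\[
\frac12\log\frac{1+P}L\;\le\;-\frac12\log\Big(1-\Big(\frac P{1+P}\Big)^L\Big)\;\le\;C_\infty\;\le\;\log\Big(1+\sqrt{\frac PL}\Big).
\]
\end{corollary}

\begin{IEEEproof}
The lower bounds follow by iterating (\ref{eq:gin}) and applying Bernoulli's inequality. For the upper bound, Theorem~\ref{thm:gauss}(c) gives $R\le b_L\le\dots\le b_1$, where $b_1=C(P)$ and $b_{i+1}=\bar\gamma(b_i)$. Let $w=(1-2^{-R})^2/P$. Then $2^{-2b_1}=1/(1+P)\ge w$, because $(1-2^{-R})^2\le1-2^{-2R}\le P/(1+P)$. By (\ref{eq:gout}), each further hop adds at least $w$ to $2^{-2b_i}$. Hence $2^{-2R}\ge Lw$, that is, $2^R-1\le\sqrt{P/L}$.
\end{IEEEproof}

\emph{Remark 4:} The middle expression in Corollary~\ref{cor:line} is the rate of amplify-and-forward on the same line without interference. Thus, when $P/L$ is large, strong interference makes noise accumulate from hop to hop as if the relays were analog repeaters, although they are free to decode and re-encode.

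\emph{Remark 5:} For two hops, Theorem~\ref{thm:gauss}(b) shows that the lattice rate of \cite{SD}, for interference on the second hop, is asymptotically optimal as the two signal powers and the interference power grow. With equal signal powers, its half-bit loss cannot be avoided.

\section{Numerical Examples}\label{sec:num}
Consider first a PC-RBC with orthogonal links. The source links to nodes $1$ and $2$ have capacities $C_1$ and $C_2$, and a masked link goes from node $1$ to node $2$. Let $R_0$ be the rate of the common message. By Theorem~\ref{thm:dm}, the capacity region is the union over $a\ge0$ of
\[
R_0+R_1\le C_1-a,\qquad R_0+R_2\le C_2+\Gamma(a).
\]
Take $C_1=1$, $C_2=0$ and a masked binary erasure link with $\varepsilon=1/4$. The region is $7R_0+3R_1+4R_2\le3$. Without the state it is given by $R_0+R_1+R_2\le1$ and $R_0+R_2\le3/4$. The largest common rate falls from $3/4$ to $3/7$.

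Table~\ref{tab:line} shows how the loss builds up along a line. The minimum cut does not depend on $L$, and it would be achieved if each relay knew the state of its outgoing link.

\begin{table}[h]
\centering
\caption{Rates of a line of $L$ hops, in bits per channel use}\label{tab:line}
\begin{tabular}{l|c|ccc}
 & minimum cut & $L=2$ & $L=10$ & $L=100$\\\hline
Binary, $q=0.02$: capacity (Remark 3) & $0.859$ & $0.761$ & $0.348$ & $0.0002$\\
Gaussian, $P=10^4$: lower bound on $C_\infty$ & $6.64$ & $6.14$ & $4.98$ & $3.32$\\
Gaussian, $P=10^4$: upper bound on $C_\infty$ & $6.64$ & $6.17$ & $5.03$ & $3.46$
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conc}
An informed source can act on behalf of uninformed relays anywhere in a network of orthogonal links, but it must pay on every hop. For the discrete links of Theorem~\ref{thm:dm} we have found the exact price, and with it the capacity region on every graph. For Gaussian links our bounds meet only asymptotically. The exact Gaussian region at finite powers is not settled here. Neither are networks with broadcast or superposition, or networks in which a relay knows the states of distant links.

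\section{Proofs of Lemmas \ref{lem:inner}--\ref{lem:dual}}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:inner}}
We use the covering, conditional typicality and packing lemmas of \cite{EGK}. Fix $p(u,x|s)$, let $b=I(U;Y)-I(U;S)$, and assume $b>0$, since otherwise there is nothing to prove.

\subsubsection*{Codebook generation}
For a small $\epsilon>0$, draw $2^{n(b-2\epsilon)}$ bins, each with $2^{n(I(U;S)+\epsilon)}$ words $u^n$, i.i.d.\ from $p(u)$. Independently draw $2^{n(I(X;U,S)+\epsilon)}$ words $x^n(j)$, i.i.d.\ from $p(x)$.

\subsubsection*{Encoding}
Given $m$ and $s^n$, the source finds a word $u^n$ in bin $m$ that is jointly typical with $s^n$. It then finds $j$ such that $x^n(j)$ is jointly typical with $(u^n,s^n)$. Both steps succeed with high probability by the covering lemma.

\subsubsection*{Decoding}
The head looks for the unique bin containing a word jointly typical with $y^n$. Bin $m$ qualifies with high probability by conditional typicality. The words in the other bins are independent of $y^n$, and there are at most $2^{n(I(U;Y)-\epsilon)}$ of them, so with high probability none of them qualifies. Fixing a good codebook and discarding the worse half of the messages gives the first pair in (\ref{eq:pairs}). For the second pair, take $U=X$, omit the second codebook, and let $j$ be the index of the chosen word $u^n$. This proves (i).

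\subsubsection*{Network code}
For (ii), take an acyclic flow for $r$, keep only the links with $a_e>0$, and renumber the nodes so that $t(e)<h(e)$ on these links. Fix $\kappa<1$. Operate link $e$ at the pair $\kappa^{t(e)+1}(a_e,\gamma_e(a_e))$, using an ordinary Gel'fand--Pinsker code if it is a source link. Use the message rates $\kappa^{N+1}R$.

Let $F_v$ be the right side of (\ref{eq:flow}). The links into $v$ have total message rate at least $\kappa^vF_v$. The messages wanted by $v$ and the indices of its outgoing links have total rate at most $\kappa^{v+1}F_v$. If $F_v>0$, the difference absorbs the slack $\delta$ of the remote codes. If $F_v=0$, node $v$ has nothing to receive or send.

Split the messages into $M$ batches and transmit over $M+N$ blocks of length $n$. Link $e$ carries batch $i$ in block $t(e)+i$. For each batch, the source works through $v=N,N-1,\dots,1$. It concatenates the messages wanted by $v$ with the indices already computed for the links leaving $v$. It divides this string among the links entering $v$, and it computes the index of each of these links from its part of the string and its state block.

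Node $v$ decodes its incoming links by the end of block $v-1+i$. It keeps its own messages and sends the codewords named by the indices in block $v+i$. The message placed on link $e$ depends only on the source messages and on the states of links with larger tails, so it is independent of the state and noise of $e$. The error probability is therefore at most $M|E|\delta$. Let $n\to\infty$ with $\delta\to0$, then $M\to\infty$, then $\kappa\to1$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:cuts}}
Order the links in any fixed way. Order the pairs $j=(i,e)$ first by the time $i$ and then by the link $e$. Fix $B\subseteq\{1,\dots,N\}$. Let $W_B$ be the messages wanted in $B$, and let $\mathbf Y_B$ and $\mathbf S_B$ be all the outputs and states of the links with head in $B$. Restricting all indices to these links, define
\[
U_j^B=(W_B,\ Y_{<j},\ S_{>j}).
\]
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For link $e$ put $(X_e,S_e,Y_e)=(X_{e,T},S_{e,T},Y_{e,T})$ and $U_e^B=(T,U^B_{(T,e)})$. These variables have three properties.
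\begin{enumerate}
\item $S_e\sim p_e$ is independent of $T$, and $U_e^B-(X_e,S_e)-Y_e$ is a Markov chain. Indeed, $U_j^B$ contains only messages, states, earlier outputs, and simultaneous outputs of other links.
\item If $e$ is inside $B$, then $X_{e,i}$ is a function of the outputs in $\mathbf Y_B$ before time $i$. So $X_e$ is a function of $U_e^B$.
\item If $h(e)\in B\subseteq B'$, then $U_e^B$ is a function of $U_e^{B'}$.
\end{enumerate}

We replace states by outputs one at a time, as in the Csisz\'ar sum identity \cite{EGK}:
\begin{equation}\label{eq:tel}
H(Y_{\le j},S_{>j}|W_B)-H(Y_{<j},S_{\ge j}|W_B)=H(Y_j|U_j^B)-H(S_j|U_j^B).
\end{equation}
Sum over $j$ and use $H(\mathbf S_B|W_B)=\sum_jH(S_j)$. This gives
\begin{equation}\label{eq:cond}
\frac1nH(\mathbf Y_B|W_B)=\sum_{e:\,h(e)\in B}\big[H(Y_e|U_e^B)+I(U_e^B;S_e)\big].
\end{equation}

If the messages are private, Fano's inequality gives
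\[
n\sum_{v\in B}r_v-n\epsilon_n\le H(\mathbf Y_B)-H(\mathbf Y_B|W_B).
\]
By the chain rule and property 2,
\[
\frac1nH(\mathbf Y_B)\le\sum_{e\text{ enters }B}H(Y_e)+\sum_{e\text{ inside }B}H(Y_e|X_e).
\]
For arbitrary messages we apply Fano's inequality at each node separately:
\[
n\sum_{v\in B}r_v-n\epsilon_n\le\sum_{v\in B}I(W_B;\mathbf Y_{\{v\}})\le n\sum_{e:\,h(e)\in B}H(Y_e)-H(\mathbf Y_B|W_B).
\]
In both cases one sequence $\epsilon_n\to0$ serves for all $B$.

Write $\beta_e(U)$ and $\lambda_e(U)$ for the expressions in the lemma with auxiliary variable $U$. The forms (\ref{eq:lam1}) and (\ref{eq:lam2}) agree whenever $U-(X,S)-Y$ is a Markov chain, because then $I(U;S|X)=I(U;Y|X)+I(U;S|X,Y)$. Combining the bounds above with (\ref{eq:cond}) and property 2, we get
\[
\sum_{v\in B}r_v-\epsilon_n\le\sum_{e\text{ enters }B}\beta_e(U_e^B)-\sum_{e\text{ inside }B}\lambda_e(U_e^B).
\]

Now fix an ordering. If $e$ enters some set of the chain, let $U_e=U_e^{B_l}$, where $B_l$ maximizes $\beta_e(U_e^{B_l})$ among the sets that $e$ enters. Otherwise let $U_e$ be constant. Then $\beta_e(U_e^{B_k})\le\beta_e(U_e)$ whenever $e$ enters $B_k$.

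If $e$ is inside $B_k$, every set of the chain that $e$ enters is contained in $B_k$. So $U_e$ is a function of $U_e^{B_k}$ by property 3, and (\ref{eq:lam2}) gives $\lambda_e(U_e^{B_k})\ge\lambda_e(U_e)$. This proves (\ref{eq:cuts}).

For the links (\ref{eq:awgn}), use differential entropies and omit the states with $Q_e=0$. Every joint entropy in (\ref{eq:tel}) is bounded above because second moments are finite. It is bounded below because the states are independent of $W_B$, and each output has conditional entropy at least $h(Z)$ given the messages, the states and the earlier outputs. All the terms in (\ref{eq:tel}) are therefore finite, and the argument is unchanged. Also $\mathbb EX_e^2\le P_e$, and $Z_{e,T}$ is independent of $(U_e^B,X_e,S_e)$. Finally, a dirty link is inside $B_N$, so $h(S_e|U_e,X_e)\ge h(S_e|U_e^{B_N})>-\infty$. This gives the finiteness used in Step 2 of the proof of Theorem~\ref{thm:gauss}. \hfill$\blacksquare$

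\subsection{Proof of Lemma \ref{lem:dual}}
Suppose that $x\notin\mc K(\gamma)$. This set is closed, convex and preserved by decreasing coordinates. Hence there is $\pi\ge0$ with $\pi\cdot x>\pi\cdot y$ for all $y\in\mc K(\gamma)$. Order the nodes so that $\pi_{v_1}\ge\dots\ge\pi_{v_N}$, and take the numbers $b_e,\ell_e$ given for this ordering.

Reset $b_e=\ell_e=0$ on every link that enters none of the $B_k$. The assumed inequalities remain true. On every other link, the head belongs to $B_k$ whenever the tail does. Put
\[
y_v=\sum_{e:\,h(e)=v}b_e-\sum_{e:\,t(e)=v}(b_e+\ell_e).
\]
Then $y\in\mc K(\gamma)$, with $a_e=b_e+\ell_e$, and for each $k$
\[
\sum_{v\in B_k}y_v=\sum_{e\text{ enters }B_k}b_e-\sum_{e\text{ inside }B_k}\ell_e\;\ge\;\sum_{v\in B_k}x_v .
\]
Multiply by $\pi_{v_k}-\pi_{v_{k+1}}\ge0$, with $\pi_{v_{N+1}}=0$, and sum over $k$. This gives $\pi\cdot y\ge\pi\cdot x$, a contradiction. \hfill$\blacksquare$

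\end{document}
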